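# A Sharp Threshold for Minimum Selection in Stochastic Optimization via Splitting and Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

SplitSGD ends each diagnostic by averaging independent SGD threads. On a non-convex objective, this average can lie higher than every thread. We ask how long the threads can be kept apart before averaging changes which minimum is selected in the long run. Let the Hessian have eigenvalues in $[-\rho,L]$, let the gradient noise be isotropic Gaussian, and let each split last $\tau/\eta$ steps as the learning rate $\eta$ tends to zero. For any number of threads and in any dimension, the answer is

$$\tau^*=\frac1{2L}\log\Big(1+\frac L\rho\Big).$$

For $\tau\le\tau^*$, the stationary distribution has exactly the Gibbs exponent of mini-batch SGD and concentrates on global minimizers. For every $\tau>\tau^*$, there is a double well on which it concentrates on the wrong minimizer. Averaging can shrink barriers by a factor of order $e^{-2\rho\tau}$ and no more, and it can carry the iterates up an arbitrarily tall staircase to the worst local minima. A positive threshold also exists for state-dependent, non-Gaussian noise.

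## 1 Introduction

Consider minimizing a risk $F(\theta)=\mathbb E[f(\theta,Z)]$ over $\mathbb R^d$ by stochastic gradient descent (SGD),

$$\theta_{t+1}=\theta_t-\eta\, g(\theta_t,Z_{t+1}),\qquad \mathbb E[g(\theta,Z)]=\nabla F(\theta). \tag{1}$$

The SplitSGD method of Sordello et al. (2024) interrupts this recursion at regular times. It runs two independent threads from the current iterate for $w$ windows of $l$ steps, compares their gradients, and resumes from their midpoint. Their convergence proof handles this last operation by convexity. For non-convex objectives, they give a simulation, started at the saddle of a double well, in which averaging reaches the global minimum more often than SGD does.

Longer diagnostics collect more information, but they also let the threads drift apart. The midpoint may then land on a ridge that neither thread has climbed, or behind it. This raises the question studied here: *how long can a split last before the averaging changes where the method settles?*

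The relevant duration is $\tau=\eta wl$. As $\eta\to0$ with $\tau$ fixed, the stationary distribution behaves like $e^{-W(\theta)/\eta}$ for some function $W$, and it concentrates on the zeros of $W$. For mini-batch SGD with isotropic Gaussian noise, $W$ is proportional to $F-\min F$. Averaging does not commute with a nonlinear gradient, so one might expect every $\tau>0$ to perturb $W$. Any such perturbation could reverse the order of two nearly tied minima.

We show that the perturbation is exactly zero for $\tau\le\tau^*$, and that no larger threshold is valid. For an $L$-smooth objective, the condition reads

$$\eta\,wl\,L\le \tfrac12\log 2 .$$

It does not involve the dimension, the noise level, the size of the gradient or third derivatives. We also determine, up to a constant factor, how much barriers can be lowered by long splits.

### 1.1 Related work

Repeated splitting and averaging is known as local SGD (Stich, 2019). It is well understood on quadratics (Woodworth et al., 2020), while other convex objectives introduce a bias (Glasgow et al., 2022). Its Langevin version has been analyzed as an approximate sampler for strongly convex potentials (Deng et al., 2021; Plassier et al., 2023).

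For non-convex objectives, Gu et al. (2023) derive the drift of local SGD along a manifold of minimizers. Chatterjee et al. (2022) argue from escape-time estimates that periodic averaging favors wide minima. Frankle et al. (2020) measure the loss along the segment between two threads in neural networks. To our knowledge, no earlier work finds the long-run exponent of the averaged process on non-convex objectives, or a threshold for minimum selection.

The closest result is that of Azizian et al. (2024), who find the long-run exponent of a single SGD thread. Like them, we use the theory of Freidlin and Wentzell (2012), developed in discrete time by Kifer (1988). Our Lemma 9 is a version of that theory, written with balance equations as in Puhalskii (2023). We prove it to cover our chain.

Three other ingredients have precedents. The time-reversal identity (3) is classical. The proof of Theorem 5 is a form of the short-time convexity of action functions (Cannarsa and Cheng, 2017). The landscape in Theorem 4 works like a Brownian ratchet (Reimann, 2002), with averaging as the source of energy.

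## 2 The split-and-average procedure

We first describe the procedure and then define the cost of its rare transitions.

### 2.1 The Algorithm

Fix a number of threads $K\ge2$ and durations $s,\tau\ge0$ with $s+\tau>0$.

> **Algorithm 1: Round**$(\eta,K,s,\tau,\theta^{in})$
> 1. From $\theta^{in}$, take $\lceil s/\eta\rceil$ SGD steps, each using the mean of $K$ independent gradients.
> 2. From the point reached, run $K$ independent copies of (1) for $\lceil\tau/\eta\rceil$ steps.
> 3. Return the mean of the $K$ final iterates.

For $K=2$, lines 2 and 3 produce the point returned by the Splitting Diagnostic. We depart from SplitSGD in two ways in order to isolate the effect of averaging. The learning rate is held fixed, and the single thread pools $K$ gradients so that all steps have the same budget. The case $s=0$ is local SGD, and $\tau=0$ is mini-batch SGD.

Successive rounds form a Markov chain $(\Theta_n)$, whose stationary distribution we call $\pi_\eta$. Limits are taken as $\eta\to0$ with $1/\eta\in\mathbb N$ and all other parameters fixed.

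### 2.2 The Cost of a Transition

Define

$$H(\theta,p)=\log\mathbb E\, e^{-\langle p,g(\theta,Z)\rangle},\qquad \mathcal L(\theta,v)=\sup_p\{\langle p,v\rangle-H(\theta,p)\}.$$

The action of an absolutely continuous path $\phi$ is $S(\phi)=\int\mathcal L(\phi,\dot\phi)\,dt$.

**Definition 1.** A *round* from $x$ to $z$ consists of paths $\phi_1,\dots,\phi_K$ on $[0,s+\tau]$ that start at $x$, coincide on $[0,s]$, and have a mean $\bar\phi$ ending at $z$. Its cost is $\sum_kS(\phi_k)$. A *route* is a finite, nonempty sequence of rounds, each starting where the previous one ends. We write $J(x,z)$ and $V(x,z)$ for the infimal cost of a round and of a route from $x$ to $z$.

On the exponential scale, one round moves from $x$ to the vicinity of $z$ with probability $e^{-J(x,z)/\eta}$. The threads jump when they are averaged, but $\bar\phi$ is continuous along a route. We will compare $V$ with the height of the lowest pass,

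$$h(x,z)=\inf\Big\{\max_\gamma F:\ \gamma\text{ is a continuous curve from }x\text{ to }z\Big\}.$$

## 3 Theoretical Guarantees for Minimum Selection

Our first two assumptions concern the objective.

**Assumption 3.1.** $F$ is $C^2$, and $-\rho I\preceq\nabla^2F\preceq LI$ for some $\rho,L>0$.

**Assumption 3.2.** $\nabla F$ is bounded, the set $\mathcal C$ of critical points is finite, and $\langle\theta,\nabla F(\theta)\rangle\ge\alpha_0\|\theta\|-\alpha_1$ for some $\alpha_0,\alpha_1>0$.

The third allows smooth sampling noise together with a Gaussian component of any positive size.

**Assumption 3.3.** We have $g(\theta,Z)=\nabla F(\theta)+\zeta(\theta,Z)+\sigma\nu$. The random field $\zeta$ is centered and uniformly bounded, as are its first two derivatives. The vector $\nu\sim N(0,I)$ is independent of $\zeta$, and $\sigma>0$.

These assumptions are in force throughout. By Lemma 9, $\pi_\eta$ satisfies a large deviation principle (LDP) with speed $1/\eta$ and a rate function $W$ with compact sublevel sets. That is, for every Borel set $A$,

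$$-\inf_{A^\circ}W\le\liminf\eta\log\pi_\eta(A)\le\limsup\eta\log\pi_\eta(A)\le-\inf_{\bar A}W.$$

We call the noise *isotropic* when $\zeta=0$. In that case we normalize $\sigma^2=2$, since another value only multiplies all costs, and hence $W$, by $2/\sigma^2$. Then

$$\mathcal L(\theta,v)=\tfrac14\|v+\nabla F(\theta)\|^2. \tag{2}$$

Our first result says that short splits leave the Gibbs exponent unchanged.

**Theorem 2.** If the noise is isotropic and $\tau\le\tau^*=\frac1{2L}\log(1+L/\rho)$, then

$$W=K\,(F-\min F).$$

In particular, $\pi_\eta$ concentrates on the global minimizers. The proof is in Appendix B.

The threshold cannot be improved for any value of the parameters.

**Theorem 3.** Let the noise be isotropic, and fix $\rho,L>0$, $K\ge2$, $s\ge0$ and $\tau>\tau^*$. In every dimension there is a smooth $F$ satisfying Assumptions 3.1 and 3.2, with exactly two local minimizers, such that $\pi_\eta$ converges to the point mass at the strictly higher one. The proof is in Appendix C.

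In this example the global minimum is sharp and the selected one is flat, and their values are close. For longer splits the failure can be much more severe.

**Theorem 4.** Let the noise be isotropic.

(a) For every $\tau$ and all $x,z$,

$$V(x,z)\ge Ke^{-2\rho\tau}\,\big(h(x,z)-F(x)\big).$$

(b) There are $\epsilon,\tau_1,C>0$, depending only on $\rho,L,K$, with the following property. For every $N\ge1$ there is a smooth $F$ on $\mathbb R^2$, satisfying Assumptions 3.1 and 3.2, whose local minimizers $m_0^\pm,\dots,m_N^\pm$ obey

$$F(m_j^\pm)=j\epsilon,\qquad h(m_j^\pm,m_{j-1}^\pm)-F(m_j^\pm)\le\epsilon .$$

For all $s\ge0$ and $\tau\ge\tau_1$, the distribution $\pi_\eta$ concentrates on the highest pair $m_N^\pm$, and

$$V(m_0^+,m_N^+)\le C\,(1+Ne^{-2\rho\tau}).$$

The proof is in Appendix D.

The barrier from $m_0^+$ to $m_N^+$ is at least $N\epsilon$. Taking $N\ge e^{2\rho\tau}$ therefore shows that (a) is tight up to a constant. The landscape is a rising sequence of nested U-shaped valleys. The threads slide to opposite ends of one valley, and their mean falls into the next valley up.

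For general noise, even a single thread need not have a Gibbs exponent. Short splits still leave the exponent unchanged.

**Theorem 5.** Suppose that $\nabla^2F$ is Lipschitz. There is $\tau_0>0$, depending on $F$ and the noise but not on $K$ or $s$, such that for $\tau\le\tau_0$ the function $W$ equals the rate function of mini-batch SGD with batch size $K$. The proof is in Appendix E.

The value of $\tau^*$ comes from the next lemma. Threads that spread out can gain height by averaging, but they must pay for spreading while they climb. Both amounts are quadratic in the spread, and their coefficients agree at $\tau^*$.

**Lemma 6.** Let the noise be isotropic. Along a route from $x$, let $E(t)$ be the cost incurred up to time $t$, and let $D(t)=\sum_k\|\phi_k(t)-\bar\phi(t)\|^2$. Then

1. $D(t)\le2\rho^{-1}(e^{2\rho\tau}-1)E(t)$;
2. $K\big(F(\bar\phi(t))-F(x)\big)\le e^{2\rho\tau}E(t)$;
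3. $K\big(F(\bar\phi(t))-F(x)\big)\le E(t)$ if $\tau\le\tau^*$.

The Hessian bounds are needed only on the segments joining $\bar\phi$ to the threads up to time $t$.

**Proof.** It suffices to treat one round, since claim 1 concerns the current round and claims 2 and 3 add over rounds. Put $u_k^\pm=\dot\phi_k\pm\nabla F(\phi_k)$ and $\|u^\pm\|^2=\sum_k\|u_k^\pm\|^2$. By (2),

$$E(t)=\frac14\int_0^t\|u^+\|^2=\sum_k\big(F(\phi_k(t))-F(x)\big)+\frac14\int_0^t\|u^-\|^2. \tag{3}$$

The deviations $\phi_k-\bar\phi$ sum to zero. Hence, for either choice of sign,

$$\tfrac12\dot D=\sum_k\big\langle\phi_k-\bar\phi,\ u_k^\pm\mp(\nabla F(\phi_k)-\nabla F(\bar\phi))\big\rangle .$$

This is at most $\rho D+\sqrt D\,\|u^+\|$, and also at most $LD+\sqrt D\,\|u^-\|$. Since $D=0$ on $[0,s]$, Grönwall's inequality for $\sqrt D$ and Cauchy–Schwarz give

$$D(t)\le\frac{e^{2\rho\tau}-1}{2\rho}\int_0^t\|u^+\|^2,\qquad D(t)\le\frac{e^{2L\tau}-1}{2L}\int_0^t\|u^-\|^2. \tag{4}$$

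The first bound is claim 1. Expanding around $\bar\phi$ gives $\sum_kF(\phi_k)\ge KF(\bar\phi)-\frac\rho2D$, so (3) yields

$$K\big(F(\bar\phi(t))-F(x)\big)\le E(t)+\frac\rho2D(t)-\frac14\int_0^t\|u^-\|^2 .$$

Dropping the last term and using claim 1 proves claim 2. By the second bound in (4), the last two terms have a nonpositive sum when $\rho(e^{2L\tau}-1)\le L$. This condition is $\tau\le\tau^*$. ∎

Finally, we identify the objectives for which splits of every length preserve the exponent.

**Proposition 7.** Under isotropic noise, $W=K(F-\min F)$ holds for all $\tau>0$ if and only if $F$ is convex.

**Proof.** If $F$ is convex, apply Theorem 2 with $\rho$ arbitrarily small.

Otherwise, $F$ is strictly concave in a fixed direction on some ball. The finitely many basins of the gradient flow cover this ball, so the basin of some $a\in\mathcal C$ is dense in a smaller ball. That basin therefore contains points $z_1,\dots,z_K$ whose mean $z$ satisfies $KF(z)>\sum_kF(z_k)$.

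Let the threads wait at $a$ until the split. Thread $k$ then moves linearly, in unit time, to the point that the flow from $z_k$ reaches at time $\tau-1$. From there it follows the flow backwards to $z_k$. By (3), as $\tau\to\infty$,

$$V(a,z)\le\sum_k\big(F(z_k)-F(a)\big)+o(1).$$

For large $\tau$, Lemma 9 thus gives $W(z)-W(a)\le V(a,z)<K(F(z)-F(a))$. ∎

## 4 Conclusion and Future Work

Under isotropic noise, averaging threads has no effect on the long-run exponent up to the explicit duration $\tau^*$. Beyond that duration it can favor a higher minimum, and for long splits it can drive the iterates uphill without limit.

These results concern exponential rates as $\eta\to0$. They do not determine prefactors, or finite-horizon probabilities such as those simulated by Sordello et al. (2024). We leave open the exact worst-case barrier ratio for intermediate $\tau$ and the sharp threshold for state-dependent noise. It would also be useful to know whether the gradient coherence computed during a split can warn that the coming average is harmful.

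## References

- Azizian, W., Iutzeler, F., Malick, J., and Mertikopoulos, P. (2024). What is the long-run distribution of stochastic gradient descent? A large deviations analysis. arXiv:2406.09241.
- Cannarsa, P. and Cheng, W. (2017). Generalized characteristics and Lax–Oleinik operators: global theory. *Calc. Var. PDE*.
- Chaganty, N. R. (1997). Large deviations for joint distributions and statistical applications. *Sankhyā A*.
- Chatterjee, B., Kungurtsev, V., and Alistarh, D. (2022). Scaling the wild: Decentralizing Hogwild!-style shared-memory SGD. arXiv:2203.06638.
- Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.
- Deng, W. et al. (2021). On convergence of federated averaging Langevin dynamics. arXiv preprint.
- Dupuis, P. and Ellis, R. S. (1997). *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley.
- Frankle, J., Dziugaite, G. K., Roy, D., and Carbin, M. (2020). Linear mode connectivity and the lottery ticket hypothesis. *ICML*.
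- Freidlin, M. I. and Wentzell, A. D. (2012). *Random Perturbations of Dynamical Systems*, 3rd ed. Springer.
- Glasgow, M., Yuan, H., and Ma, T. (2022). Sharp bounds for federated averaging (local SGD) and continuous perspective. *AISTATS*.
- Gu, X., Lyu, K., Huang, L., and Arora, S. (2023). Why (and when) does local SGD generalize better than SGD? *ICLR*.
- Kifer, Y. (1988). *Random Perturbations of Dynamical Systems*. Birkhäuser.
- Plassier, V. et al. (2023). Federated averaging Langevin dynamics: Toward a unified theory and new algorithms. *AISTATS*.
- Puhalskii, A. (2023). Large deviation limits of invariant measures. *Stochastics and Dynamics*.
- Reimann, P. (2002). Brownian motors: noisy transport far from equilibrium. *Physics Reports*.
- Sordello, M., Dalmasso, N., He, H., and Su, W. (2024). Robust learning rate selection for stochastic optimization via splitting diagnostic. *TMLR*; arXiv:1910.08597.
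- Stich, S. U. (2019). Local SGD converges fast and communicates little. *ICLR*.
- Woodworth, B. et al. (2020). Is local SGD better than minibatch SGD? *ICML*.

## A Lemmas

Constants $c,C>0$ may change between lines and never depend on $\eta$. A rate function is *good* if its sublevel sets are compact. Besides the contraction principle, we use three published facts.

- **(F1)** Suppose the law of $g(\theta,Z)$ has full support and is weakly continuous in $\theta$, and $\sup_\theta H(\theta,p)<\infty$ for each $p$. Start (1) at $x_\eta\to x$ and interpolate it with time step $\eta$. On bounded time intervals, the path satisfies the LDP with good rate function $S$, restricted to paths from $x$ (Dupuis and Ellis, 1997, Theorem 6.3.3).
- **(F2)** Suppose $X_\eta$ satisfies the LDP with good rate $I$. Suppose the law of $Y_\eta$ given $X_\eta=x_\eta$ satisfies it with good rate $J(x,\cdot)$ whenever $x_\eta\to x$. If $J$ is lower semicontinuous and $I+J$ is good, then the pair satisfies the LDP with rate $I+J$ (Chaganty, 1997).
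- **(F3)** An exponentially tight sequence of laws on $\mathbb R^d$ has a subsequence that satisfies the LDP with a good rate function (Dembo and Zeitouni, 1998, Lemma 4.1.23).

Let $\Phi$ be the time-$(s+\tau)$ map of the flow $\dot\theta=-\nabla F(\theta)$. Since $F$ is coercive and $\mathcal C$ is finite, every trajectory converges to a critical point. Write $\mathcal B(a)$ for the closure of the set of points that converge to $a$.

**Lemma 8.** The function $\mathcal L$ is $C^1$, and

$$c\|v+\nabla F(\theta)\|^2\le\mathcal L(\theta,v)\le C\|v+\nabla F(\theta)\|^2,\qquad\|\nabla\mathcal L(\theta,v)\|\le C(1+\|v\|).$$

The functions $J$ and $V$ are finite and continuous, and $J(x,z)\ge c\|z-\Phi(x)\|^2$.

**Proof.** Assumptions 3.1 and 3.3 give

$$H(\theta,0)=0,\quad H_p(\theta,0)=-\nabla F(\theta),\quad \sigma^2I\preceq H_{pp}\preceq CI,\quad\|H_\theta\|\le C\|p\|.$$

The claims about $\mathcal L$ follow by Legendre duality, because $\nabla\mathcal L=(-H_\theta,p)$ at the point $p$ where $H_p=v$.

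Straight paths show that $J$ is locally bounded. To move either endpoint of a round by $\delta\le1$, add the same affine function of time to all threads. This changes a cost $E$ by at most $C\delta(1+E)$. Applying this to the first and last rounds of a nearly optimal route shows that $V$, like $J$, is locally Lipschitz.

Finally, Grönwall's inequality gives $\|\phi_k(s+\tau)-\Phi(x)\|^2\le CS(\phi_k)$ for each thread, which proves the last claim. ∎

**Lemma 9.** For small $\eta$, the distribution $\pi_\eta$ exists and is unique. It satisfies the LDP with a good rate function $W$. This is the only real-valued function with minimum zero that satisfies

$$W(z)=\min_{a\in\mathcal C}\{W(a)+V(a,z)\} \tag{5}$$

and, for every partition of $\mathcal C$ into nonempty sets $A$ and $B$,

$$\min_{a\in A,\,b\in B}\{W(a)+V(a,b)\}=\min_{a\in A,\,b\in B}\{W(b)+V(b,a)\}. \tag{6}$$

**Proof.** *Tightness.* Put $r(\theta)=\sqrt{1+\|\theta\|^2}$ and $\Psi=e^{\lambda r/\eta}$. We have $r(\theta-\eta g)\le r(\theta)-\eta\langle\nabla r,g\rangle+\eta^2\|g\|^2/2$. Cauchy–Schwarz then gives, uniformly in $\theta$,

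$$\mathbb E\,\Psi(\theta-\eta g)\le\Psi(\theta)\exp\big(-\lambda\langle\nabla r,\nabla F\rangle+C\lambda^2+o(1)\big).$$

Outside a ball, $\langle\nabla r,\nabla F\rangle\ge\alpha_0/2$. For a small fixed $\lambda$, the right side is therefore at most $e^{-c}\Psi(\theta)+e^{C/\eta}$. Since $\Psi$ is convex, a bound of the same form holds for pooled steps and for a whole round.

The chain is Feller and has a positive transition density. It thus has a unique, ergodic stationary law, and $\int\Psi\,d\pi_\eta\le e^{C/\eta}$. This gives exponential tightness. By (F3), pass to a subsequence along which the LDP holds with some good rate $W$.

*Finite trajectories.* A pooled step has Lagrangian $K\mathcal L$, and rounding the durations has a superexponentially small effect. By (F1), (F2) and contraction, the stationary vector $(\Theta_0,\dots,\Theta_m)$ has good rate function

$$I_m=W(x_0)+\sum_{i=1}^mJ(x_{i-1},x_i).$$

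Stationarity gives $W(z)=\min\{I_m:x_m=z\}$. In particular, $W$ is finite and $W(z)\le W(x)+V(x,z)$.

Let $O$ be the union of the open $\delta$-balls around the critical points, with $\delta$ small enough that they are disjoint. We claim that for each $M$ there is an $m$ such that

$$x_0,\dots,x_m\notin O\quad\Longrightarrow\quad I_m>M. \tag{7}$$

If not, diagonal extraction gives an infinite sequence in the compact set $\{W\le M\}\setminus O$ with $\sum_iJ(x_i,x_{i+1})\le M$. Lemma 8 gives $x_{i+1}-\Phi(x_i)\to0$. On that compact set $F\circ\Phi\le F-c$, so $F(x_i)\to-\infty$. This is a contradiction.

*Equation (5).* Take $M=W(z)$, and minimize $I_{m+1}$ subject to $x_{m+1}=z$. By (7), some $x_i$ with $i\le m$ lies in $O$, and $W(z)\ge W(x_i)+V(x_i,z)$. Now let $\delta\to0$, using lower semicontinuity of $W$ and continuity of $V$. The reverse inequality was shown above.

*Equation (6).* Write $O=O_A\cup O_B$. In the two-sided stationary chain, label each time $A$ or $B$ according to the most recent visit to $O$. By stationarity, a switch from $A$ to $B$ at a given time has the same probability $q_\eta$ as a switch from $B$ to $A$.

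A switch from $A$ to $B$ requires either a passage from $O_A$ to $O_B$ in at most $m+1$ rounds, or $m+1$ consecutive states outside $O$. By (7),

$$\liminf(-\eta\log q_\eta)\ge\min\Big\{M,\ \inf_{x\in\bar O_A,\,z\in\bar O_B}\big(W(x)+V(x,z)\big)\Big\}.$$

On the other hand, $\mathbb P(\Theta_0\in O_B,\Theta_j\in O_A)\le jq_\eta$ for every $j$. Hence

$$\limsup(-\eta\log q_\eta)\le\min_{a\in A,\,b\in B}\{W(b)+V(b,a)\}.$$

Letting $M\to\infty$ and $\delta\to0$ proves one inequality in (6). Exchanging $A$ and $B$ proves the other.

*Uniqueness.* Let $W$ and $W'$ be two solutions. Let $A$ be the subset of $\mathcal C$ on which $W-W'$ attains its maximum $\kappa$. If $A\ne\mathcal C$, replacing $W'$ by $W$ adds $\kappa$ to the left side of (6) and strictly less to the right side, which is impossible. So $W-W'$ is constant on $\mathcal C$, and by (5) everywhere. The normalization gives $W=W'$. All subsequential rate functions therefore agree, and the full LDP follows. ∎

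**Lemma 10.** Let the noise be isotropic.

(a) If $a\in\mathcal C$ and $z\in\mathcal B(a)$, then $V(z,a)=0$ and $V(a,z)\le K(F(z)-F(a))$.

(b) Every zero of $W$ is a local minimizer of $F$.

**Proof.** (a) Let all threads coincide. Following the gradient flow costs nothing. By (3), following it backwards costs $K$ times the height gained. The claim follows by continuity of $V$.

(b) Let $A$ be the set of local minimizers, which are strict because $\mathcal C$ is finite. Lemma 6(2) gives $V(a,z)>0$ whenever $a\in A$ and $z\ne a$.

Any other critical point $b$ is a limit of points with lower values of $F$. It therefore belongs to $\mathcal B(b')$ for some lower critical point $b'$. Iterating (a) gives $V(b,a)=0$ for some $a\in A$. Equation (6) now shows that $W>0$ on $\mathcal C\setminus A$, and (5) shows that $W>0$ outside $A$. ∎

## B Proof of Theorem 2

We check that $W^*=K(F-\min F)$ satisfies (5) and (6). Since $\bar\phi$ is continuous, Lemma 6(3) gives

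$$W^*(x)+V(x,z)\ge K\big(h(x,z)-\min F\big)\ge W^*(z). \tag{8}$$

By Lemma 10(a), equality holds when $x$ is the limit of the flow from $z$. This proves (5).

Given a partition, let $h_0=\min_{a\in A,b\in B}h(a,b)$. By (8), both sides of (6) are at least $K(h_0-\min F)$.

For the converse, take a curve from $A$ to $B$ on which $F\le h_0+\delta$. The closed sets $\bigcup_{a\in A}\mathcal B(a)$ and $\bigcup_{b\in B}\mathcal B(b)$ cover this curve, and both meet it. By connectedness, it contains a point $x\in\mathcal B(a)\cap\mathcal B(b)$ for some $a\in A$ and $b\in B$. Lemma 10(a) gives

$$W^*(a)+V(a,b)\le W^*(a)+V(a,x)+V(x,b)\le K(h_0+\delta-\min F).$$

The same bound holds with $a$ and $b$ exchanged. Letting $\delta\to0$ proves (6), and Lemma 9 gives $W=W^*$. ∎

## C Proof of Theorem 3

It suffices to work on $\mathbb R$. Further coordinates $\theta'$ can be given the separate potential $L\sqrt{1+\|\theta'\|^2}$. They evolve independently of the first coordinate and concentrate at zero by Lemma 10(b).

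**A well that can be climbed at reduced cost.** For small $\delta>0$, choose a smooth $f$ with $-\rho\le f''\le L$ such that

- $f(x)=Lx^2/2$ on $[-1,1]$, and $f''(z)=-\rho$ at $z=1+\delta$;
- $0$ is the only critical point;
- $f$ is affine on each component of $\mathbb R\setminus[-2,2]$.

Let $m$ solve $\dot m=f'(m)$ with $m(s+\tau)=z$, and put $x=m(0)$. Set $\beta=0$ on $[0,s]$ and $\beta(t)=\sinh(L(t-s))/\sinh(L\tau)$ afterwards. Consider the round in which two threads follow $m\pm\varepsilon\beta$ and all others follow $m$. By (3), its cost is

$$K\big(f(z)-f(x)\big)+\varepsilon^2\Big[-\rho+\frac12\int_s^{s+\tau}\big(\dot\beta-f''(m)\beta\big)^2dt\Big]+o(\varepsilon^2).$$

We have $f''(m(t))=L$ except during a final interval of length $O(\delta)$. As $\delta\to0$, the bracket therefore tends to

$$-\rho+\frac12\int_s^{s+\tau}(\dot\beta-L\beta)^2dt=-\rho+\frac{L}{e^{2L\tau}-1}.$$

This is negative because $\tau>\tau^*$. Fix $\delta$ and then $\varepsilon$ so small that the threads stay in $[-2,2]$ and the round costs strictly less than $K(f(z)-f(x))$.

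The rescaling $f_r(\theta)=r^2f(\theta/r)$ preserves the curvature bounds and multiplies costs by $r^2$. Keeping the names $x,z$ for the rescaled points, we obtain

$$J(x,z)\le K\big(f_r(z)-f_r(x)-2\gamma\big) \tag{9}$$

for some $\gamma=\gamma(r)\in(0,f_r(z))$.

**A flat second well.** Put

$$\epsilon_0=\min\Big\{\rho,L,\frac{\log2}{2\tau}\Big\},\qquad R^2=\frac{2K(e^{2\rho\tau}-1)}\rho .$$

Let $F=f_r$ on $(-\infty,2r+R]$. The value and slope at the right endpoint tend to zero with $r$. For small $r$ we can therefore continue $F$ smoothly, with $|F''|\le\epsilon_0$, as follows. It rises to a local maximum $o$ with $F(o)\le1$, descends to a local minimum $b$ with $F(b)=\gamma$, and is eventually affine and increasing. We create no other critical points. Assumptions 3.1 and 3.2 hold, and $F(0)=0<F(b)$.

**Comparison of the two costs.** The backward flow from $z$ converges to $o$, so $V(z,o)\le K(F(o)-F(z))$. Combining this with (9) and Lemma 10(a),

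$$V(0,b)\le V(0,x)+J(x,z)+V(z,o)+V(o,b)\le K\big(F(o)-2\gamma\big).$$

Now suppose that a route from $b$ to $0$ or to $o$ costs less than $K(F(o)-\gamma)$, and hence less than $K$. By Lemma 6(1), its threads stay within distance $R$ of $\bar\phi$. Until $\bar\phi$ first reaches $o$, they thus remain in $[o-R,\infty)$, where $|F''|\le\epsilon_0$.

Since $\tau\le\log2/(2\epsilon_0)$, Lemma 6(3) applies up to that time with $\rho=L=\epsilon_0$. It shows that the cost is at least $K(F(o)-\gamma)$, a contradiction.

Equation (6), with $A=\{0,o\}$ and $B=\{b\}$, now gives

$$W(0)+K\big(F(o)-2\gamma\big)\ge W(b)+K\big(F(o)-\gamma\big).$$

Thus $W(0)\ge K\gamma>0$. By Lemma 10(b), the only zero of $W$ is $b$. ∎

## D Proof of Theorem 4

Part (a) follows from Lemma 6(2) and the continuity of $\bar\phi$. We prove (b).

**The landscape.** Let

$$F(x,y)=\epsilon P(\xi)+G(y),\qquad \xi=x-\psi(y),$$

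where the three smooth functions are chosen as follows.

- $\psi$ is even and convex, vanishes on $[-\frac12,\frac12]$, and is affine on $[2,\infty)$. Also $\psi(1)=K/(2\lfloor K/2\rfloor)$.
- $P(\xi)=j+(\xi-j)^2$ for $|\xi-j|\le\frac14$ and $j=0,\dots,N$. Its only other critical points are maxima with $P(j+\frac12)=j+2$ for $0\le j<N$. It is affine on both half-lines outside $[-1,N+1]$, and $|P'|,|P''|$ are bounded independently of $N$.
- $G$ is even, its only critical points are $0$ and the minima $\pm1$, and it is affine on $[2,\infty)$. We require $G(\pm1)=0$ and $|G'|\le\kappa:=\epsilon/(128K)$. For some small $r\in(0,\frac12)$, $G(y)=G(0)-\rho y^2/2$ on $[-r,r]$. Finally, $-\rho\le G''\le L$ everywhere, and $|G''|\le\min(\rho,L)/2$ for $|y|\ge\frac12$.

Here $\epsilon$ is fixed before $G$, and is so small that the Hessian of $\epsilon P(\xi)$ has norm at most $\min(\rho,L)/2$. For $|y|\le\frac12$, the Hessian of $F$ is $\operatorname{diag}(\epsilon P'',G'')$. Assumption 3.1 therefore holds in both regions.

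Since $y\psi'-\psi$ is bounded,

$$\langle\theta,\nabla F\rangle=\epsilon\,\xi P'(\xi)+yG'(y)+O(1),$$

which gives the growth condition in Assumption 3.2. The critical points are those with $\xi\in\{0,\frac12,\dots,N\}$ and $y\in\{0,\pm1\}$. The local minimizers are $m_j^\pm=(j+\psi(1),\pm1)$. They have the stated values, and the lines $y=\pm1$ give the stated bound on the passes. Put $o_j=(j,0)$.

We have $\langle\nabla\xi,\nabla F\rangle=\epsilon P'(\xi)\|\nabla\xi\|^2-\psi'G'$ and $|\psi'|\le\|\nabla\xi\|^2$. Consequently,

$$\operatorname{sign}(\xi-j)\,\langle\nabla\xi,\nabla F\rangle\ge\frac\epsilon8\|\nabla\xi\|^2\qquad\text{when }\tfrac18\le|\xi-j|\le\tfrac14. \tag{10}$$

**The cost of moving up.** By (10) and the form of $G$, the region $\{|\xi-j|\le\frac18,\ y\ge r\}$ is invariant under the gradient flow. Its only critical point is $m_j^+$, so the flow from $(j,r)$ converges there. Choose $t_0$ so that, at time $t_0$, the first coordinate of this flow is within $\frac18$ of $j+\psi(1)$. By translation, $t_0$ does not depend on $j$ or $N$.

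For $\tau>t_0$ and $j<N$, construct a round from $o_j$. All threads wait until the split. Then $\lfloor K/2\rfloor$ of them follow

$$t\mapsto\Big(j,\ r\,\frac{\sinh\rho t}{\sinh\rho(\tau-t_0)}\Big),\qquad0\le t\le\tau-t_0,$$

and afterwards follow the gradient flow. Another $\lfloor K/2\rfloor$ follow the mirror image of this path. If $K$ is odd, the remaining thread stays at $o_j$.

By (2), each moving thread pays $\rho r^2/\big(2(e^{2\rho(\tau-t_0)}-1)\big)$. The final mean is $(x,0)$ with $|x-j-1|\le\frac18$, and it flows to $o_{j+1}$ at no cost. Thus, for $\tau\ge t_0+1$,

$$V(o_j,o_{j+1})\le Ce^{-2\rho\tau}. \tag{11}$$

Points $(j,y)$ with $0<y<r$ flow through $(j,r)$. By symmetry, $o_j\in\mathcal B(m_j^+)\cap\mathcal B(m_j^-)$ for every $j$. Lemma 10(a) gives

$$V(m_j^\pm,o_j)\le KG(0)\le\frac\epsilon{128},\qquad V(o_j,m_j^\pm)=0. \tag{12}$$

Together, (11) and (12) prove the bound on $V(m_0^+,m_N^+)$.

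**The cost of moving down.** Fix $1\le j\le N$ and set

$$\chi=\frac\epsilon8\,\min\Big\{\big(j-\tfrac18-\xi\big)_+,\ \tfrac18\Big\}.$$

In the band where $\chi$ is not constant, (10) says that $\langle\nabla\chi,\nabla F\rangle\ge\|\nabla\chi\|^2$. Along any thread, with $u=\dot\phi+\nabla F(\phi)$, we thus have almost everywhere

$$\frac d{dt}\chi(\phi)\le\sup_{\lambda\ge0}\big(\lambda\|u\|-\lambda^2\big)=\tfrac14\|u\|^2.$$

Since $\xi$ is concave and $\chi$ is a nonincreasing function of $\xi$, we also have $\chi(\bar\phi)\le\max_k\chi(\phi_k)$. So a round increases $\chi$ by at most its cost. Every route from $\{\xi\ge j\}$ to $\{\xi\le j-\frac12\}$ therefore costs at least $\epsilon/64$, whatever the values of $s$ and $\tau$.

**Selection.** Choose $\tau_1\ge t_0+1$ so that the bound in (11) is below $\epsilon/128$ for $\tau\ge\tau_1$. Apply (6) with $A=\mathcal C\cap\{\xi<j\}$ and $B=\mathcal C\cap\{\xi\ge j\}$. This gives

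$$W(m_{j-1}^\pm)+V(m_{j-1}^\pm,o_j)\ge\frac\epsilon{64}.$$

By (11) and (12), the second term is strictly less than $\epsilon/64$. Hence $W(m_{j-1}^\pm)>0$ for $j=1,\dots,N$. By Lemma 10(b), all zeros of $W$ lie in $\{m_N^+,m_N^-\}$. ∎

## E Proof of Theorem 5

Fix $a\in\mathcal C$. Let $U(z)$ be the infimum of $S(\phi)$ over single paths from $a$ to $z$ of any duration. Straight paths at unit speed show that $U$ is $\Lambda$-Lipschitz, where $\Lambda=\sup_{\theta,\|v\|=1}\mathcal L(\theta,v)<\infty$. Along any path, $U$ increases by at most the action.

Waiting at $a$ is free and the threads may coincide, so $V(a,z)\le KU(z)$. For the reverse inequality, we show that when $\tau$ is small, any $K$ paths on $[0,\tau]$ with a common starting point $x$ satisfy

$$\sum_kS(\phi_k)-KU(\bar\phi(\tau))\ge-KU(x). \tag{13}$$

The left side attains its minimum, because $S$ is good and grows quadratically in the displacement, while $U$ is Lipschitz. At a minimizer, put $p_k=\mathcal L_v(\phi_k,\dot\phi_k)$. Lemma 8 justifies differentiating the action. For all Lipschitz perturbations $e_k$ with $e_k(0)=0$, minimality gives

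$$\sum_k\int_0^\tau\big(\langle\mathcal L_\theta(\phi_k,\dot\phi_k),e_k\rangle+\langle p_k,\dot e_k\rangle\big)dt\ge-\Lambda\Big\|\sum_ke_k(\tau)\Big\|.$$

Perturbations that vanish at $\tau$ show that each $p_k$ has an absolutely continuous version, and that

$$\dot\phi_k=H_p(\phi_k,p_k),\qquad\dot p_k=-H_\theta(\phi_k,p_k).$$

Integration by parts then leaves

$$\sum_k\langle p_k(\tau),e_k(\tau)\rangle\ge-\Lambda\Big\|\sum_ke_k(\tau)\Big\|.$$

It follows that all the $p_k(\tau)$ are equal and have norm at most $\Lambda$.

Since $\|H_\theta\|\le C\|p\|$, for $\tau\le1$ we have $\|p_k(t)\|\le\Lambda e^C$ throughout. On this range of $p$, both $H_p$ and $H_\theta$ are Lipschitz, with a constant $M$ that depends only on $F$ and the noise. This is where the Lipschitz Hessian is used.

Any two threads $j,k$ have the same initial position and the same final momentum. Therefore

$$\Delta=\sup_t\big(\|\phi_j(t)-\phi_k(t)\|+\|p_j(t)-p_k(t)\|\big)$$

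satisfies $\Delta\le2M\tau\Delta$. For $\tau\le\tau_0:=\min\{1,1/(4M)\}$, the minimizing threads must coincide. Inequality (13) then follows from the single-path bound on $U$.

The same inequality holds during pooled phases, where the threads coincide by definition. Summing along a route gives $V(a,z)=KU(z)$ for all $a\in\mathcal C$ and all $z$. These costs do not depend on $s$ or on $\tau\in[0,\tau_0]$. By Lemma 9 they determine $W$, and $\tau=0$ is mini-batch SGD. ∎
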